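# What a Flow-Matching Warm-Up Certifies About Its Neighborhoods: The Exact Constant for Every Law of Path Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neighborhood-guided flow matching selects outcome donors with an encoder that is frozen after a flow-matching warm-up. Its analysis assumes that units with nearby representations have nearby outcome laws. We ask how much of this property the warm-up loss enforces, and how the answer depends on the density $\omega$ from which path times are drawn. We prove that the squared conditional Wasserstein error caused by pooling units is at most $2\kappa_\omega$ times the loss times the excess loss, where $\kappa_\omega$ is explicit. This constant is optimal for every continuous $\omega$ and in every outcome dimension. The data need only a finite second moment, and the networks need no regularity. Uniform path times give the constant 2, every other time law gives a larger one, and logit-normal times admit no finite constant. For the CRPS and the energy score, the pooling regret is bounded by a multiple of the excess loss alone, and the best multiple has order $d^{1/4}$ in dimension $d$.

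## 1 INTRODUCTION

Borrowing outcomes from similar units is useful only if those units have similar outcome laws. When similarity is learned, this becomes a property of the training objective. An encoder that merges units with different laws creates a bias that no number of donors can remove.

Neighborhood-guided flow matching (NGFM; Anonymous, 2027) trains an encoder and a velocity field on factual outcomes, with uniformly sampled path times. It then freezes a copy of the encoder and searches for donors in its output space. The donor guarantee assumes that the conditional outcome law is Lipschitz in this learned metric. Imposed on all pairs of units, the assumption requires an exactly sufficient encoder, which training will rarely deliver.

Existing work offers two ways to justify such an encoder. The first shows that zero excess loss implies sufficiency (Cao, 2026). This holds for essentially every law of path times and gives no information at positive excess. The second passes through the generated distribution, since an accurate generator must have an adequate encoder (Zhai et al., 2026). That route needs a stable flow, and the stability constant in the NGFM analysis is exponential in the Lipschitz constant of the velocity.

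Donor selection, however, never integrates the warm-up flow. This leads to our question: *how different can the outcome laws merged by the encoder be at a given warm-up loss, and which law of path times gives the strongest guarantee?*

We give three results. First, we determine the best constant in a loss-based Wasserstein bound for every continuous time density, and we show that the uniform law is its unique minimizer. Second, we bound the regret in CRPS, the score that NGFM uses for validation, and find the sharp dimension dependence for vector outcomes. Third, we derive bounds on donor error and representation-induced confounding that assume no smoothness of the true conditional laws.

## 2 RELATED WORK

**Sufficiency of generatively trained encoders.** The closest result is that of Cao (2026). It decomposes the conditional flow-matching risk and proves that the encoder-dependent term vanishes exactly for sufficient encoders. The quantitative statements we know use further hypotheses. Zhai et al. (2026) require a calibration inequality between excess loss and Wasserstein error. Huang & Huang (2026) restrict the Lipschitz constant of the velocity in its state. Chen & Thiéry (2026) assume a Talagrand inequality and bound pooling error by conditional mutual information. That information can be infinite when the outcome laws have atoms that move with the covariates. In causal inference, Melnychuk et al. (2024) bound representation-induced confounding through a sensitivity model.

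**Time weighting.** Kingma & Gao (2023) express diffusion and flow-matching objectives as weighted integrals over noise levels. Esser et al. (2024) compare time laws empirically and advocate logit-normal sampling. Gagneux et al. (2026) and Klinger et al. (2026) study the effect of weighting on training. We know of no earlier determination of the optimal constant in a Wasserstein guarantee as a function of the weighting.

**Gaussian channels and multiscale arguments.** Our proofs use the I-MMSE identity (Guo et al., 2005) and the observation process of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Pairing the information at each scale with a distance at that scale is the idea of chained mutual information (Asadi et al., 2018). It also underlies the Wasserstein analysis of diffusion models by Oko et al. (2023). Zadik (2026) relates the integrated MMSE to Gaussian width. Our extremal examples use the all-or-nothing transition of sparse Bernoulli inputs (Reeves et al., 2019), for which we prove the estimates we need.

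## 3 FACTUAL WARM-UP AND REPRESENTATION POOLING

### 3.1 Causal target and pooling error

Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y\in\mathbb R^d$ the outcome, with $\mathbb E|Y|^2<\infty$. Fix a measurable encoder $\Phi$ with values in a Euclidean space, and put
$$C=(X,A),\qquad Z=(\Phi(X),A).$$
Write $P_C$ and $P_Z$ for the conditional laws of $Y$ given $C$ and given $Z$. Under consistency, exchangeability and positivity, $P_C$ is the potential-outcome law $P_A(\cdot\mid X)$. These assumptions are needed only for causal interpretation. The *pooling error* is
$$\Pi=\mathbb E\,W_1(P_C,P_Z).\tag{1}$$

Up to a factor of two, $\Pi$ is the smallest error of any donor rule that sees the query only through $Z$. The rule $P_Z$ has error $\Pi$. For any other rule $Q_Z$, convexity gives $\mathbb EW_1(P_Z,Q_Z)\le\mathbb EW_1(P_C,Q_Z)$, and hence $\mathbb EW_1(P_C,Q_Z)\ge\Pi/2$.

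### 3.2 Path times and the warm-up objective

A *time law* is a continuous probability density $\omega$ on $(0,1)$. Let $\epsilon\sim\mathcal N(0,I_d)$ be independent of the data and set $U_t=(1-t)\epsilon+tY$. A measurable velocity $v$ has population loss (Lipman et al., 2023)
$$\mathcal L_\omega=\int_0^1\omega(t)\,\mathbb E\,|v(U_t,t,Z)-(Y-\epsilon)|^2\,dt,\tag{2}$$
which we assume finite. Let $\mathcal L^*_\omega$ be the minimum over velocities that receive $C$ in place of $Z$. The *excess loss* is $\mathcal E_\omega=\mathcal L_\omega-\mathcal L^*_\omega$. We drop the subscript when $\omega\equiv1$.

We index time by the signal amplitude $s=t/(1-t)$ and define
$$w(s)=\omega\Big(\frac{s}{1+s}\Big),\qquad \Omega(s)=\int_0^s w(u)\,du,\qquad \kappa_\omega=\sup_{s>0}\frac{s}{w(s)\,\Omega(s)}.\tag{3}$$
A zero denominator gives $\kappa_\omega=\infty$. The normalization of $\omega$ reads $\int_0^\infty w(s)(1+s)^{-2}ds=1$.

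## 4 WHAT DOES THE WARM-UP LOSS CERTIFY?

We first express the excess loss through lost information, then convert it into distributional error, and finally return to donors. Proofs are in Appendices A and B.

**The excess loss measures information at each noise level.** Let $R_s=sY+\epsilon$ and
$$m(s)=\mathbb E\big|Y-\mathbb E[Y\mid R_s,Z]\big|^2,\qquad g(s)=m(s)-\mathbb E\big|Y-\mathbb E[Y\mid R_s,C]\big|^2\ge0.$$
The next statement combines the known risk decomposition with the I-MMSE identity.

**Proposition 1 (Loss curves).** *We have $\mathcal L_\omega\ge\int_0^\infty wm\,ds$ and $\mathcal E_\omega\ge\int_0^\infty wg\,ds$, with equality for the best velocity given $\Phi$. Moreover,*
$$I(s):=I(C;R_s\mid Z)=\int_0^s u\,g(u)\,du.\tag{4}$$

**The time law determines the exact constant.** Our main result is the following.

**Theorem 1 (Sharp pooling inequality).** *Let $\omega$ be a time law.*

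*(i) If $\kappa_\omega<\infty$, then for every dimension, data law, encoder and velocity,*
$$\Pi^2\le 2\kappa_\omega\,\mathcal L_\omega\,\mathcal E_\omega.\tag{5}$$

*(ii) In no dimension can $2\kappa_\omega$ be replaced by a smaller constant. If $\kappa_\omega=\infty$, no finite constant works. Both claims hold already for standardized scalar outcomes whose conditional laws have two atoms.*

The proof reveals $Y$ gradually through Gaussian noise and follows two martingales. One predicts a Lipschitz test function, and its remaining variance is controlled by the loss. The other predicts the score of a mixture between $P_Z$ and $P_C$, and its increments are controlled by the excess loss. Their covariance is the Wasserstein distance. In the extremal examples, the outcome is a rare event that becomes visible at a single amplitude. Both martingales then move at that amplitude, and we can place it wherever the time law is weakest.

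**Corollary 1 (Uniform times are uniquely optimal).** *Every time law has $\kappa_\omega\ge1$, with equality only for $\omega\equiv1$. For that law,*
$$\mathbb E\,W_1(P_C,P_Z)\le\sqrt{2\,\mathcal L\,(\mathcal L-\mathcal L^*)}.\tag{6}$$

In Eq. (6), the loss plays the role usually given to a diameter, a sub-Gaussian constant, or a flow-stability factor. The rest of this section uses uniform times.

**Proper-score regret is linear in the excess loss.** For independent $S,S'\sim Q$, the energy score is $\mathrm{ES}(Q,y)=\mathbb E|S-y|-\frac12\mathbb E|S-S'|$. It is the CRPS when $d=1$ (Gneiting & Raftery, 2007). Define the pooling regret
$$\mathcal R=\mathbb E\big[\mathrm{ES}(P_Z,Y)-\mathrm{ES}(P_C,Y)\big].$$

**Theorem 2 (Fourth-root law).** *Let $\Gamma_d$ be the smallest constant such that $\mathcal R\le\Gamma_d\,\mathcal E$ for all data laws, encoders and velocities with outcomes in $\mathbb R^d$. Then*
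$$0.07\,d^{1/4}\le\Gamma_d\le2.05\,d^{1/4}.\tag{7}$$

**From pooled laws to donors and effects.** For a law $Q$ and a velocity $v(u,t)$, let $\mathcal L(Q,v)$ be the flow-matching loss with endpoints drawn from $Q$. Put $\mathcal E(Q,v)=\mathcal L(Q,v)-\inf_{v'}\mathcal L(Q,v')$. Let $v_{x,a}$ be the warm-up velocity at $(\Phi(x),a)$, and write $\mathcal E_a(x)=\mathcal E(P_a(\cdot\mid x),v_{x,a})$. Then $\mathbb E\,\mathcal E_A(X)=\mathcal E$.

**Corollary 2 (Neighborhood and effect guarantees).**

*(a) For laws $P,Q$ with finite second moments and any velocity with finite loss under both,*
$$W_1^2(P,Q)\le2\,\{\mathcal L(P,v)+\mathcal L(Q,v)\}\,\{\mathcal E(P,v)+\mathcal E(Q,v)\}.\tag{8}$$

*For the remaining parts, let the outcomes lie in an interval of length $D$.*

*(b) If $|v_{x,a}-v_{x',a}|\le L_v|\Phi(x)-\Phi(x')|$ pointwise, then*
$$W_1\big(P_a(\cdot\mid x),P_a(\cdot\mid x')\big)\le b_a(x,x'):=\sqrt{\pi D}\,\Big\{L_v|\Phi(x)-\Phi(x')|+\sqrt{\mathcal E_a(x)}+\sqrt{\mathcal E_a(x')}\Big\}.\tag{9}$$
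*Suppose also that, given the networks, donor covariates and probability weights $q_j$, the donor outcomes are independent with laws $P_a(\cdot\mid X_j)$. Then, under this conditioning,*
$$\mathbb E\,W_1\Big(\sum_jq_j\delta_{Y_j},P_a(\cdot\mid x)\Big)\le\sum_jq_j\,b_a(x,X_j)+\frac D2\Big(\sum_jq_j^2\Big)^{1/2}.\tag{10}$$

*(c) Let $e_a(x)=P(A=a\mid X=x)$, let $\tau$ be the conditional average treatment effect, and let $\bar\tau(z)=\mathbb E[Y\mid\Phi(X)=z,A=1]-\mathbb E[Y\mid\Phi(X)=z,A=0]$. Then*
$$\mathbb E\big[e_0(X)e_1(X)\{\bar\tau(\Phi(X))-\tau(X)\}^2\big]\le\frac{\pi D}{2}\,\mathcal E.\tag{11}$$

Part (a) says that one velocity cannot fit two distant laws well. When $Q$ is a donor law and $v=v_{x,a}$, the term $\mathcal L(Q,v)$ is NGFM's all-donor loss at the query, before reliability weighting. Part (b) replaces the assumed regularity of the unknown laws by a property of the fitted network, with an explicit slack. It needs no regularity in the state $u$. Part (c) bounds representation-induced confounding without a lower bound on the propensities.

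## 5 EXAMPLES

### 5.1 Which time laws give a certificate?

Suppose $\omega\ge\alpha\ge0$ and $\omega$ tends to $\alpha$ at one endpoint. Then $w\Omega\ge\alpha^2s$ everywhere, and $w\Omega/s\to\alpha^2$ at that endpoint. Hence $\kappa_\omega=\alpha^{-2}$. This gives every row of Table 1 except the arcsine law. For that law $w\Omega=2\pi^{-2}(1+s)(1+s/3)$, and the supremum is attained at $s=\sqrt3$.

Table 1: **Optimal constants in Eq. (5).**

| Time law | $2\kappa_\omega$ |
|---|---|
| Uniform | $2$ |
| Arcsine, $\omega=1/(\pi\sqrt{t(1-t)})$ | $\frac32\pi^2(2-\sqrt3)\approx3.97$ |
| Cosine map, $\omega=2/\{\pi(1-2t+2t^2)\}$ | $\pi^2/2\approx4.93$ |
| Uniform with probability $\alpha$, otherwise logit-normal | $2/\alpha^2$ |
| Logit-normal | $\infty$ |
| Noise prediction, $\omega=3t^2$, or endpoint prediction, $\omega=3(1-t)^2$ | $\infty$ |

All of these losses have the same zero-excess encoders, so the qualitative theory cannot distinguish them.

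### 5.2 How loose is the bound for Gaussian outcomes?

Let $P_C=\mathcal N(\mu,\sigma_*^2)$, and suppose that the part of $\mu$ discarded by the encoder is $\mathcal N(0,\sigma^2-\sigma_*^2)$ given $Z$. Then $m(s)=\sigma^2/(1+\sigma^2s^2)$, so the best velocity has $\mathcal L=\pi\sigma/2$. Likewise $\mathcal L^*=\pi\sigma_*/2$. Quantile coupling gives
$$\Pi^2=\frac2\pi\big\{\sigma^2-\sigma_*^2+(\sigma-\sigma_*)^2\big\}=\frac{16}{\pi^3}\,\mathcal L\,\mathcal E.$$
The product form is therefore exact throughout this family, and Eq. (6) overestimates $\Pi$ by a factor of about $1.97$. For example, take the control arm of NGFM's Setting II and an encoder that keeps only $x_1$. The pooling error is $0.165$ and the bound is $0.325$.

## 6 CONCLUSION

A flow-matching warm-up controls the outcome laws that its encoder merges, whether or not its flow is stable. The strength of this control is an explicit functional of the time law, and uniform path times are its unique optimizer. The regularity assumed in neighborhood guidance can thus be derived, up to an explicit slack, from the training objective and the fitted network.

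## A PROOF OF THE SHARP POOLING INEQUALITY

**Notation.** Let $\varphi$ be the standard Gaussian density. For a finite signed measure $\nu$, write $\nu_s(r)=\int\varphi(r-sy)\,\nu(dy)$. For a law $Q$ with finite second moment, let $\mathrm{mmse}_Q(s)$ be the least mean squared error for estimating $Y\sim Q$ from $sY+\epsilon$. It is nonincreasing in $s$ and at most $d/s^2$. Define
$$\chi_{Q,\nu}(s)=\int\frac{\nu_s(r)^2}{Q_s(r)}\,dr.$$

**Loss curves (Proposition 1).** Since $Y=U_t+(1-t)(Y-\epsilon)$,
$$v-(Y-\epsilon)=\frac{\{U_t+(1-t)v\}-Y}{1-t}.$$
Because $U_t=(1-t)R_s$, the expression in braces ranges over all estimators of $Y$ based on $(R_s,Z)$. Also $ds=dt/(1-t)^2$. Hence $\mathcal L_\omega\ge\int wm$, with equality for the conditional mean. The same argument gives $\mathcal L_\omega^*=\int w(m-g)$, and so $\mathcal E_\omega\ge\int wg$.

The I-MMSE identity (Guo et al., 2005) states that $I(Y;sY+\epsilon)=\int_0^su\,\mathrm{mmse}_Q(u)\,du$ for every $Y\sim Q$ with finite second moment. Apply it conditionally on $Z$ and on $C$. The chain rule gives $I(C;R_s\mid Z)=I(Y;R_s\mid Z)-I(Y;R_s\mid C)$, which proves Eq. (4). ∎

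**Interpolating between the two laws.** Draw $\Lambda\in(0,1)$ with density $2(1-\lambda)$, independently of the data. Define the random measures
$$\nu=P_C-P_Z,\qquad Q=(1-\Lambda)P_Z+\Lambda P_C.\tag{12}$$
Since $P_C\le Q/\Lambda$ and $P_Z\le Q/(1-\Lambda)$, each realization satisfies $\nu=hQ$ for a bounded function $h$ with $\int h\,dQ=0$.

**Lemma 1.** *The measures in Eq. (12) satisfy $\mathbb E\,\chi_{Q,\nu}(s)=2I(s)$ and $\mathbb E\,\mathrm{mmse}_Q(s)\le m(s)$.*

*Proof.* For numbers $p,q>0$, Taylor's formula gives the classical identity
$$p\log\frac pq-p+q=\int_0^1(1-\lambda)\frac{(p-q)^2}{q+\lambda(p-q)}\,d\lambda.$$
Take $p=(P_C)_s(r)$ and $q=(P_Z)_s(r)$, integrate over $r$, and take expectations. The left side becomes $I(s)$ and the right side becomes $\frac12\mathbb E\chi_{Q,\nu}(s)$.

For the second claim, bound $\mathrm{mmse}_Q(s)$ by the risk under $Q$ of the estimator that is optimal for $P_Z$. This risk is linear in $Q$, and $\mathbb E[Q\mid Z]=P_Z$. Its expectation is therefore $m(s)$. ∎

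**Lemma 2.** *Fix a law $Q$ with finite second moment and let $\nu=hQ$, with $h$ bounded and $\int h\,dQ=0$. Let $(s_k)_{k\in\mathbb Z}$ increase from $0$ to $\infty$, and let $\beta>1$. Define*
$$S_1=\sum_k\beta^{-k}\{\chi_{Q,\nu}(s_{k+1})-\chi_{Q,\nu}(s_k)\},\qquad S_2=\sum_k(\beta^k-\beta^{k-1})\,\mathrm{mmse}_Q(s_k).$$
*All terms are nonnegative. If both sums are finite, then $(\int f\,d\nu)^2\le S_1S_2$ for every 1-Lipschitz $f$.*

*Proof.* Let $Y\sim Q$, let $B$ be an independent Brownian motion, and set $\xi_\gamma=\gamma Y+B_\gamma$ and $\mathcal F_s=\sigma(\xi_\gamma:\gamma\le s^2)$. The bridge $(\xi_\gamma-\gamma s^{-2}\xi_{s^2})_{\gamma\le s^2}$ is independent of $(Y,\xi_{s^2})$. Conditioning $Y$ on $\mathcal F_s$ is thus the same as conditioning on $\xi_{s^2}/s$, which has the form $sY+\epsilon$.

Consider the martingales $h_s=\mathbb E[h(Y)\mid\mathcal F_s]$ and $f_s=\mathbb E[f(Y)\mid\mathcal F_s]$. Bayes' formula gives $h_s=(\nu_s/Q_s)(\xi_{s^2}/s)$. Hence $\mathbb Eh_s^2=\chi_{Q,\nu}(s)=:\chi(s)$, which is therefore nondecreasing. Since $f$ is 1-Lipschitz,
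$$V(s):=\mathbb E\{f(Y)-f_s\}^2\le\mathbb E\big\{f(Y)-f(\mathbb E[Y\mid\mathcal F_s])\big\}^2\le\mathrm{mmse}_Q(s).$$

As $s\to\infty$ we have $V(s)\to0$, so $\mathbb E[h_sf_s]=\mathbb E[h(Y)f_s]\to\int f\,d\nu$. For the limit $s\to0$, use that $\nu$ has zero mass and $\|\varphi(\cdot-a)-\varphi\|_1\le|a|$. These give
$$\chi(s)\le\|h\|_\infty\|\nu_s\|_1\le\|h\|_\infty^2\,s\,\mathbb E|Y|\to0,$$
so $\mathbb E[h_sf_s]\to0$. Telescoping and orthogonality of martingale increments now yield
$$\Big|\int f\,d\nu\Big|\le\sum_k\big|\mathbb E[(h_{s_{k+1}}-h_{s_k})(f_{s_{k+1}}-f_{s_k})]\big|\le\sum_k\sqrt{\{\chi(s_{k+1})-\chi(s_k)\}\{V(s_k)-V(s_{k+1})\}}.$$
By Cauchy–Schwarz, the square of the last sum is at most $S_1\sum_k\beta^k\{V(s_k)-V(s_{k+1})\}$. Write $\beta^k=\sum_{j\le k}(\beta^j-\beta^{j-1})$ and exchange the nonnegative sums. The second factor becomes $\sum_j(\beta^j-\beta^{j-1})V(s_j)\le S_2$. ∎

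**Upper bound (Theorem 1(i)).** Suppose $\kappa_\omega<\infty$. Then $w>0$ and $(\Omega^2)'\ge2s/\kappa_\omega$, so
$$\Omega(s)\ge s/\sqrt{\kappa_\omega}.\tag{13}$$
Thus $\Omega$ is an increasing bijection of $(0,\infty)$. Choose $s_k$ with $\Omega(s_k)=\beta^k$, and form $S_1,S_2$ for the random measures in Eq. (12).

On $[s_k,s_{k+1}]$ we have $\beta^{-k}\le\beta/\Omega(s)$. Lemma 1 and Eq. (4) give
$$\mathbb ES_1=2\sum_k\beta^{-k}\int_{s_k}^{s_{k+1}}sg\,ds\le2\beta\int_0^\infty\frac{s\,g}{\Omega}\,ds\le2\beta\kappa_\omega\int_0^\infty wg\,ds\le2\beta\kappa_\omega\mathcal E_\omega.$$
Next, $\beta^k-\beta^{k-1}=\int_{s_{k-1}}^{s_k}w$ and $\mathrm{mmse}_Q$ is nonincreasing. Therefore
$$S_2\le\int_0^\infty w\,\mathrm{mmse}_Q\,ds,\qquad\mathbb ES_2\le\int_0^\infty wm\,ds\le\mathcal L_\omega.$$
In particular, both sums are almost surely finite. Lemma 2 and Kantorovich–Rubinstein duality give
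$$W_1^2(P_C,P_Z)\le S_1S_2\quad\text{almost surely}.\tag{14}$$
By Cauchy–Schwarz, $\Pi^2\le\mathbb ES_1\,\mathbb ES_2\le2\beta\kappa_\omega\mathcal L_\omega\mathcal E_\omega$. Let $\beta\downarrow1$. ∎

**Sharpness (Theorem 1(ii)).** Fix $s_0>0$ and $\eta\in(0,1)$. For $0<p\le1/4$, put $M=\sqrt{2\log(1/p)}$ and $\rho=M/s_0$. Let $X$ be uniform on $\{-1,1\}$, let $\Phi$ be constant, and set
$$Y=\rho J,\qquad J\mid X\sim\mathrm{Bernoulli}\big(p(1+\eta X)\big).$$
Let $A$ be a fair coin independent of $(X,J)$. Then $\Pi=\rho p\eta$. We use the best velocity, so $\mathcal L_\omega=\int wm$ and $\mathcal E_\omega=\int wg$.

Adding an affine function of $A$ to $Y$ changes none of $\Pi$, $m$ and $g$. Since $\rho^2p\to0$ as $p\to0$, such a shift can give $Y$ mean zero and variance one. Placing $Y$ on a coordinate axis of $\mathbb R^d$ also changes none of these quantities.

Write $\theta=\rho s$ and $u=|\theta-M|/2=\rho|s-s_0|/2$, so that $R_s=\theta J+\epsilon$. We show that $g$ is concentrated near $s_0$.

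*Case $s\ge s_0$.* Estimate $Y$ by $\rho\mathbf 1\{R_s>M+u\}$. An error requires $\epsilon\le-u$ if $J=1$, and $\epsilon>M+u$ if $J=0$. Since $e^{-M^2/2}=p$,
$$g(s)\le m(s)\le\rho^2\big\{pe^{-u^2/2}+e^{-(M+u)^2/2}\big\}\le2\rho^2p\,e^{-u^2/2}.\tag{15}$$

*Case $s<s_0$.* Let $\hat p=P(J=1\mid R_s,X)$. Orthogonal projection gives $g(s)\le\rho^2\mathbb E\hat p^2=\rho^2\mathbb E[J\hat p]$. The prior odds given $X$ are at most $4p$, so $\hat p\le4p\exp(\theta R_s-\theta^2/2)$. On the event $\{J=1,\epsilon\le u\}$ this yields
$$\hat p\le4\exp\Big(-\frac{M^2-\theta^2}{2}+\theta u\Big)=4e^{-uM}\le4e^{-u^2/2},$$
where we used $M-\theta=2u$ and $u\le M/2$. The event $\{J=1,\epsilon>u\}$ has probability at most $pe^{-u^2/2}$. Hence
$$g(s)\le5\rho^2p\,e^{-u^2/2}.\tag{16}$$

Fix $\delta\in(0,s_0)$. Because $\int w(1+s)^{-2}ds=1$,
$$T:=\int_{|s-s_0|>\delta}w(s)\,\rho^2e^{-\rho^2(s-s_0)^2/8}\,ds\le\sup_{|s-s_0|>\delta}(1+s)^2\rho^2e^{-\rho^2(s-s_0)^2/8},$$
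which tends to zero as $p\to0$. We also have $m\le\rho^2p$ everywhere. By Eq. (4) and data processing, $\int_0^\infty sg\,ds\le I(X;J)$. Equations (15) and (16) therefore give
$$\mathcal L_\omega\le\rho^2p\,\Omega(s_0+\delta)+2pT,\qquad\mathcal E_\omega\le I(X;J)\max_{|s-s_0|\le\delta}\frac{w(s)}s+5pT.$$
Separating the two values of $J$, and using $\log x\le x-1$ for $J=0$, gives
$$I(X;J)\le p\,i(\eta)+\frac{p^2\eta^2}{1-p},\qquad i(\eta)=\tfrac12\{(1+\eta)\log(1+\eta)+(1-\eta)\log(1-\eta)\}.$$

Suppose that $\Pi^2\le c\,\mathcal L_\omega\mathcal E_\omega$ holds for all these examples with a finite $c$. Divide by $\rho^2p^2$, let $p\to0$, and then let $\delta\to0$. We obtain
$$\eta^2\le c\;\Omega(s_0)\,\frac{w(s_0)}{s_0}\,i(\eta).$$
Since $i(\eta)/\eta^2\to1/2$ as $\eta\to0$, it follows that $2s_0\le c\,w(s_0)\Omega(s_0)$. This holds for every $s_0>0$, so $c\ge2\kappa_\omega$. ∎

**Uniqueness of the uniform law (Corollary 1).** The uniform law has $\Omega(s)=s$ and $\kappa_\omega=1$. For any time law with $\kappa_\omega<\infty$, Tonelli's theorem and Eq. (13) give
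$$1=\int_0^\infty\frac{w(s)}{(1+s)^2}\,ds=\int_0^\infty\frac{2\,\Omega(s)}{(1+s)^3}\,ds\ge\frac1{\sqrt{\kappa_\omega}}\int_0^\infty\frac{2s}{(1+s)^3}\,ds=\frac1{\sqrt{\kappa_\omega}}.$$
Thus $\kappa_\omega\ge1$. Equality forces $\Omega(s)=s$ for all $s$, and hence $\omega\equiv1$. ∎

## B PROPER SCORES, DONORS, AND EFFECTS

**Upper bound (Theorem 2).** With $\nu$ and $Q$ as in Eq. (12), expanding the energy score gives
$$\mathcal R=-\tfrac12\,\mathbb E\iint|y-y'|\,\nu(dy)\nu(dy').$$
For independent standard Gaussian vectors $\epsilon,\epsilon'$ and $b>0$,
$$\mathbb E\,e^{-b|a+\epsilon-\epsilon'|^2}=(1+4b)^{-d/2}e^{-b|a|^2/(1+4b)}.$$
Set $\zeta=d^{-1/2}$, $c_d=2(1+\sqrt d)^{1/2}$, and $k(r,r')=(1+\zeta)^{d/2}e^{-\zeta|r-r'|^2/4}$. Taking $b=\zeta/4$ and $b=\zeta/2$ gives, for all $y,y'$,
$$\mathbb E\,k(sy+\epsilon,sy'+\epsilon')=e^{-s^2|y-y'|^2/c_d^2},\qquad\mathbb E\,k(sy+\epsilon,sy'+\epsilon')^2\le\Big(1+\frac{\zeta^2}{1+2\zeta}\Big)^{d/2}\le e^{1/2}.$$
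Cauchy–Schwarz in $L^2(Q_s\otimes Q_s)$ then yields
$$\iint e^{-s^2|y-y'|^2/c_d^2}\,\nu(dy)\nu(dy')=\iint k(r,r')\,\nu_s(r)\nu_s(r')\,dr\,dr'\le e^{1/4}\chi_{Q,\nu}(s).$$
Now use the representation $\sqrt\pi\,a=\int_0^\infty(1-e^{-a^2s^2})s^{-2}ds$ for $a\ge0$ (Schoenberg, 1938), with $a=|y-y'|/c_d$. Fubini's theorem applies because first moments are finite. The constant term vanishes because $\nu$ has zero mass. Lemma 1 and Eq. (4) give
$$\mathcal R\le\frac{c_de^{1/4}}{\sqrt\pi}\int_0^\infty\frac{I(s)}{s^2}\,ds=\frac{c_de^{1/4}}{\sqrt\pi}\int_0^\infty g\,ds\le\frac{2\sqrt2\,e^{1/4}}{\sqrt\pi}\,d^{1/4}\mathcal E\le2.05\,d^{1/4}\mathcal E.$$

**Lower bound (Theorem 2).** Let $X$ and $A$ be fair bits and $G\sim\mathcal N(0,I_d)$, all independent. Put $Y=XG$, and use a constant encoder with its best velocity. Then $\nu=\pm\frac12\{\mathcal N(0,I_d)-\delta_0\}$. Since $\mathbb E|G|\ge\mathbb E\|G\|_1/\sqrt d=\sqrt{2d/\pi}$,
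$$\mathcal R=\tfrac14(1-2^{-1/2})\,\mathbb E|G|\ge0.058\sqrt d.$$
Mutual information is at most the average divergence from any fixed reference law. With reference $\mathcal N(0,I_d)$, this gives $I(s)\le\frac d4\{s^2-\log(1+s^2)\}\le ds^4/8$. Also $I(s)\le\log2<1$. Therefore
$$\mathcal E=\int_0^\infty\frac{I(s)}{s^2}\,ds\le\int_0^\infty\frac{\min(1,ds^4/8)}{s^2}\,ds=\frac43\Big(\frac d8\Big)^{1/4}\le0.8\,d^{1/4}.$$
It follows that $\Gamma_d\ge0.07\,d^{1/4}$. ∎

**Neighborhoods and effects (Corollary 2).** For (a), let a fair bit choose between $P$ and $Q$, and use a constant encoder. The pooling error is $W_1(P,Q)/2$. The loss and excess loss are the averages of their values under $P$ and $Q$. Equation (6) is then Eq. (8).

Now let the outcomes lie in an interval of length $D$. Every law on this interval has standard deviation $\sigma\le D/2$. The best linear estimator shows that its MMSE is at most $\sigma^2/(1+\sigma^2s^2)$. Hence $S_2\le\pi\sigma/2\le\pi D/4$ in Eq. (14). Taking expectations and letting $\beta\downarrow1$ gives
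$$\mathbb E\,W_1^2(P_C,P_Z)\le\frac{\pi D}2\,\mathcal E.\tag{17}$$

For (b), the fair-bit construction turns Eq. (17) into $W_1^2(P,Q)\le\pi D\{\mathcal E(P,v)+\mathcal E(Q,v)\}$. Apply this with $P=P_a(\cdot\mid x)$, $Q=P_a(\cdot\mid x')$ and $v=v_{x,a}$. The quantity $\sqrt{\mathcal E(Q,v)}$ is the $L^2$ distance from $v$ to the optimal velocity for $Q$, under the law of $(U_t,t)$. Minkowski's inequality gives
$$\sqrt{\mathcal E(Q,v_{x,a})}\le\sqrt{\mathcal E_a(x')}+L_v|\Phi(x)-\Phi(x')|,$$
which proves Eq. (9).

The passage to Eq. (10) follows Anonymous (2027). By convexity, the mixture $\sum_jq_jP_a(\cdot\mid X_j)$ lies within $\sum_jq_jb_a(x,X_j)$ of the target. The empirical donor CDF is unbiased for the CDF of this mixture, with pointwise variance at most $\frac14\sum_jq_j^2$. Integrating its standard deviation over the interval gives the last term.

For (c), let $\Delta_a(x)$ be the value of $W_1(P_C,P_Z)$ at $C=(x,a)$. A difference of means is at most the $W_1$ distance, so $|\bar\tau(\Phi(x))-\tau(x)|\le\Delta_0+\Delta_1$. Since $e_0+e_1=1$, Cauchy–Schwarz gives $e_0e_1(\Delta_0+\Delta_1)^2\le e_0\Delta_0^2+e_1\Delta_1^2$. The expectation of the right side is the left side of Eq. (17). ∎

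## C LIMITATIONS

**Population quantities.** The bounds hold for any fixed fitted networks, however they were trained, but they involve population losses. Held-out data estimate $\mathcal L_\omega$. A small numerical bound also requires a lower bound on $\mathcal L^*_\omega$ or a learning guarantee for $\mathcal E_\omega$. The averages use the factual distribution, so $\mathcal E_a(x)$ can be large where arm $a$ is scarce. Equation (10) retains NGFM's independence assumption on donor outcomes.

**Scope of optimality.** The constants are worst-case values for inequalities of the form (5). A nonuniform time law may still train better on a particular dataset, or satisfy a weaker bound of another form. The results concern the encoder and its neighborhoods, and they do not bound the error of samples obtained by integrating the learned flow.
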